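# The Regret of Correlated Thompson Sampling in Fatigue-aware Recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform shows ranked lists to users who may buy an item or abandon the platform. For this problem, Wang and Tulabandhula replace independent Beta samples by perfectly correlated Gaussian samples in order to make Thompson sampling analyzable. We ask what the correlation does to the regret itself, and answer for every correlation matrix $\Sigma$. With exact Beta posteriors, $\Sigma$ determines the exponent of the horizon $T$ in the worst-case regret, and we compute this exponent. It is $1/2$ exactly when no item's random seed has more than half of its variance explained by a nonnegative combination of the other seeds. It is $2/3$ when all items share a seed. With Gaussian approximations, $\Sigma$ determines the dependence on the number of items. We give this dependence up to constants as a weighted Gaussian width, and here correlation helps.

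## 1 Introduction

A newsletter or notification service learns which items sell by showing them, and every unwanted item may cost it a subscriber. In the model of Cao and Sun (2019), a user reads a list from the top, and each item she views has one of three effects:

1. She buys it, and the platform collects its revenue.
2. She passes to the next item, if there is one.
3. She abandons the platform, which pays a penalty.

Wang and Tulabandhula (2019) give two Thompson sampling (TS) algorithms for this model. Their *precursor* draws independent samples from Beta posteriors. Their algorithm SBORS approximates the posteriors by Gaussians, drives all samples by one Gaussian seed, and keeps the largest of $R$ draws. The shared seed serves the proof, since it makes all parameters optimistic at once.

Changing the dependence between samples leaves each marginal intact, so it is not obvious that it changes the regret. We let the seeds of the $N$ items have an arbitrary correlation matrix $\Sigma$ and determine the resulting worst-case regret.

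We make three contributions. First, with exact Beta posteriors the worst-case regret is
$$T^{(1+x_*^2)/(2+x_*^2)+o(1)},$$
where $x_*\in[0,1]$ is computed from $\Sigma$ by quadratic programming (Theorem 2). A shared seed gives $T^{2/3+o(1)}$ already for two items. The lower bound also holds for the precursor itself once its samples are correlated. Thus the Gaussian approximation in SBORS cannot simply be left out.

Second, with Gaussian approximations the worst-case regret has order
$$\min\Big\{T,\ \big(G(\Sigma)+\sqrt{N\log(eR)}\big)\sqrt T\Big\},$$
where $G(\Sigma)$ is a weighted Gaussian width (Theorem 3). This holds whenever the variance parameter $\beta$ exceeds $1/8$, and that threshold cannot be lowered. The analysis of SBORS assumes $\beta\ge2$.

Third, the two effects conflict. Every $\Sigma$ that keeps the exponent $1/2$ for Beta posteriors is, up to a constant, a worst choice for Gaussian ones (Section 6).

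Our upper bounds concern versions of the two algorithms that sample each item's ranking score directly. Section 4 explains the difference.

## 2 Literature Review

### 2.1 Multi-armed bandit problem

The minimax regret for $N$ Bernoulli arms is $\Omega(\sqrt{NT})$ when $T\ge N$ (Auer et al. 2002). For independent samples, Agrawal and Goyal (2017) prove $O(\sqrt{NT\log T})$ with Beta posteriors and $\Theta(\sqrt{NT\log N})$ with Gaussian ones. We use their idea of charging pessimistic rounds to observations at the inverse probability of optimism. Kim and Tewari (2019) treat other independent perturbations. Jin et al. (2021, 2022) reach $\sqrt{NT}$ by changing the marginal laws of the samples.

The closest work on dependence is RandUCB (Vaswani et al. 2020). It has $\tilde O(\sqrt{NT})$ regret with either shared or independent seeds, and these bounds do not separate the two. Kakaria et al. (2026) put a correlation matrix in the prior, which changes the posteriors, and bound Bayesian regret. Zhang and Combes (2024) show that exact posteriors can be exponentially worse than Gaussian ones in high-dimensional combinatorial problems. Our separation occurs in fixed dimension and concerns the exponent of $T$.

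### 2.2 Assortment optimization problem

SBORS takes the shared seed and the maximum over several draws from Agrawal et al. (2017), who developed them for the MNL-bandit. We follow both papers in splitting the regret into an underestimation term and an overestimation term.

### 2.3 Sequential choice bandit problem

Cao and Sun (2019) find the optimal list and give a UCB algorithm with regret $O(N\sqrt{T\log T})$. The bound for SBORS contains a term of order $N^2\sqrt{NT\log TR}$. Its authors observe experimentally that smaller $R$ and $\beta$ work better. Zhong et al. (2021) use a shared Gaussian seed in cascading bandits. None of these works determines the regret as a function of the dependence between samples.

## 3 Model

There are $N\ge2$ items with known revenues $r_i\in(0,1]$, and a known penalty $c\in[0,1]$. A user who views item $i$ buys it with unknown probability $u_i\in[0,1]$. Otherwise she continues with unknown probability $q\in[0,1]$ and abandons with probability $1-q$. These decisions are independent. The payoff is $r_i$ for a purchase of $i$, $-c$ for an abandonment, and $0$ if the list runs out.

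In round $t$ the platform offers a possibly empty list $\mathbf S^t$ of distinct items, and sees where and how the session ends. Let $U(\mathbf S)$ be the expected payoff and let $\mathbf S^*$ maximize it. The regret is
$$Reg(T)=\mathbb E\sum_{t=1}^T\big(U(\mathbf S^*)-U(\mathbf S^t)\big).$$
The *worst-case regret* is its supremum over $(\mathbf r,c,\mathbf u,q)$.

We write $\Phi$ for the standard normal distribution function and $\Psi=1-\Phi$. The Bernoulli relative entropy is $\mathrm{kl}$, and $\mathrm{kl}^+(a,b)=\mathrm{kl}(a,b)\mathbf 1\{a<b\}$.

## 4 Algorithm

### 4.1 The combinatorial problem

Define
$$h_i=1-q(1-u_i),\qquad m_i=u_i/h_i,\qquad b_i=r_i+c,\qquad \theta_i=b_im_i-c,$$
with $m_i=0$ if $h_i=0$. A user who views $i$ stops there with probability $h_i$, and such a stop is a purchase with probability $m_i$. We call $\theta_i\in[-1,1]$ the *score* of $i$. Index $0$ denotes the end of the list, and $\theta_0=0$.

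**Theorem 1** (Cao and Sun 2019). *Listing the items with positive score in decreasing order of score is optimal.*

We take $\mathbf S^*$ to be such a list. The next lemma presents the model as a sleeping bandit in the sense of Kleinberg et al. (2010), with the available set hidden from the learner.

**Lemma 1** (Representation). *The interaction can be generated from the following independent objects:*

- *sets $A_t$ that contain $0$ and contain each item $i$ independently with probability $h_i$;*
- *for each item $i$, a stream $X_{i,1},X_{i,2},\dots$ of independent Bernoulli$(m_i)$ variables.*

*User $t$ stops at the first listed item $I_t$ in $A_t$, with $I_t=0$ if there is none. The $n$th stop at $i$ is a purchase if $X_{i,n}=1$ and an abandonment otherwise. If $I_t^*$ is the stop under $\mathbf S^*$, then $\theta_{I_t^*}=\max_{j\in A_t}\theta_j$ and*
$$Reg(T)=\mathbb E\sum_{t=1}^T(\theta_{I_t^*}-\theta_{I_t}).$$

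### 4.2 Correlated sampling with Beta posteriors

Fix an integer $R\ge1$ and a correlation matrix $\Sigma$, possibly singular. Write $\Sigma_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i\in\mathbb R^N$. Let $n_i$ be the number of sessions that have stopped at $i$, and let $s_i$ be the number of purchases among them.

**Algorithm 1 (Beta rule).** In each round:

(a) *Correlated sampling.* Draw independent $\eta^{(1)},\dots,\eta^{(R)}\sim\mathcal N(0,I_N)$ and form the seeds $\xi_i=\max_k\langle v_i,\eta^{(k)}\rangle$. Let $m_i'$ be the $\Phi(\xi_i)$-quantile of $\mathrm{Beta}(s_i+1,n_i-s_i+1)$.

(b) *Sequence selection.* Set $\theta_i'=b_im_i'-c$. List the items with $\theta_i'>0$ in decreasing order of $\theta'_i$.

(c) *Posterior update.* Update $(n_i,s_i)$ for the item at which the user stops, if any.

For $R=1$, each $m_i'$ is an exact posterior sample under the uniform prior, whatever $\Sigma$ is. The identity matrix gives independent samples, and the all-ones matrix gives a shared seed.

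### 4.3 Correlated sampling with Gaussian approximations

**Algorithm 2 (Gaussian rule).** Fix $\alpha\ge0$ and $\beta>0$. Proceed as above, but with $\hat m_i=s_i/n_i$ set
$$m_i'=\hat m_i+\xi_i\left(\sqrt{\frac{\alpha\hat m_i(1-\hat m_i)}{n_i+1}}+\sqrt{\frac\beta{n_i}}\right).$$
Set $m_i'=+\infty$ while $n_i=0$.

The bracket is the standard deviation used by SBORS. It lies between $\sqrt{\beta/n_i}$ and $\kappa/\sqrt{n_i}$, where $\kappa=\sqrt\beta+\sqrt\alpha/2$.

The precursor and SBORS sample $u_i$ and $q$ separately. Algorithms 1 and 2 sample $m_i$, which is the only unknown in the score. When $q=0$ we have $m_i=u_i$, and the Beta rule is the precursor with correlated samples and $q$ known.

## 5 Regret Analysis

Let $Reg^B(T)$ and $Reg^G(T)$ be the worst-case regrets of the two rules. For $x\in[0,1]$, define
$$J_i(x)=\inf\big\{\|\omega\|^2:\ \langle v_i,\omega\rangle\ge1,\ \ \langle v_j,\omega\rangle\le x\ \text{ for all }j\ne i\big\},$$
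with $\inf\emptyset=\infty$. This is the large-deviation cost of making seed $i$ large while the other seeds stay below a fraction $x$ of that level. Put
$$x_*=\min\{x\in[0,1]:\ J_i(x)\le2+x^2\text{ for all }i\}.$$
The set contains $1$ (take $\omega=v_i$) and is closed by compactness, so the minimum exists.

**Theorem 2 (Main Result: Beta posteriors).** *For all fixed $N$, $\Sigma$ and $R$,*
$$\lim_{T\to\infty}\frac{\log Reg^B(T)}{\log T}=\frac{1+x_*^2}{2+x_*^2}.$$
*The lower bound also holds for the precursor of Wang and Tabulandhula with $q$ unknown, when its samples of $u_i$ are the posterior quantiles at $\Phi(\xi_i)$. Its sample of $q$ may be the largest of $R$ posterior samples, coupled to the current seeds in any way.*

For the Gaussian rule, let $g\sim\mathcal N(0,\Sigma)$ and define
$$G(\Sigma)=\inf_{w_i>0,\ \sum_iw_i=1}\ \mathbb E\max_i\frac{g_i^+}{\sqrt{w_i}},\qquad \Gamma=G(\Sigma)+\sqrt{N\log(eR)}.$$

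**Theorem 3 (Main Result: Gaussian approximations).**

*(a) If $\beta>1/8$, there is a constant $C$ depending only on $\alpha,\beta$ such that, for all $N,\Sigma,R,T$,*
$$C^{-1}\min\{T,\Gamma\sqrt T\}\le Reg^G(T)\le C\min\{T,\Gamma\sqrt T\}.$$

*(b) If $\alpha=0$ and $\beta<1/8$, then $Reg^G(T)\ge T^{1-4\beta-o(1)}$ for all fixed $N,\Sigma,R$.*

**Proof Sketch.** Consider an item that always sells and has score $\Delta$. Under the uniform prior it is listed with probability about $\Delta$, and its Beta sample can never overestimate its score.

Let the other items be decoys with slightly negative scores. A decoy can absorb about $\Delta^{-2}$ observations. Over $T=\Delta^{-(2+x^2)}$ rounds it can therefore keep being listed with probability about $\Delta^{x^2}$. The good item is viewed only when its seed is large and every decoy's seed is below a fraction $x$ of that level. This has probability about $\Delta^{J_i(x)}$, so it is unlikely ever to happen if $J_i(x)>2+x^2$.

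A Gaussian sample can overestimate the good item's score. Any item ranked above it is then overestimated too, and the number of overestimates is controlled by $\Gamma$.

**Key Lemmas.** Set $\theta_0'=0$, so that $I_t$ maximizes $\theta_j'$ over $A_t$. Let $\hat m_{i,n}$ be the mean of the first $n$ entries of stream $i$. Let $\mathcal F_t$ be generated by all the streams and by rounds $1,\dots,t-1$, and write $\mathcal F=\mathcal F_1$. The set $A_t$, the seeds of round $t$, and $\mathcal F_t$ are independent.

The first two lemmas serve Theorem 2.

**Lemma 2** (Beta tails). *Let $B\sim\mathrm{Beta}(s+1,n-s+1)$ with $0\le s\le n$.*

*(a) For $n\ge1$ and $\delta>0$, both $P(B\ge s/n+\delta)$ and $P(B\le s/n-\delta)$ are at most $e^{-2n\delta^2}$.*

*(b) For $m\in(0,1)$, we have $P(B>m)\ge\Psi\big(\sqrt{2(n+1)\,\mathrm{kl}^+(s/(n+1),m)}\big)$.*

*(c) For $m\in[0,1]$ and $\delta\in(0,1]$,*
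$$P(B>m-\delta)\ge\tfrac12\min\{1,(n+1)\delta\}\,\Psi\big(\sqrt{2n\,\mathrm{kl}^+(s/n,m)}\big),$$
*where the square root is $0$ if $n=0$.*

**Lemma 3** (One large seed). *There is $c_0>0$, depending only on $N$ and $R$, such that for $z\ge0$ and $x\in[0,1]$,*
$$P\big(\xi_i>z,\ \xi_j\le x(z+2)+1\ \ \forall j\ne i\big)\ge c_0e^{-J_i(x)(z+2)^2/2}.$$
*For $z>0$ we also have*
$$P\big(\xi_i\ge z,\ \xi_j\le xz\ \ \forall j\ne i\big)\le Re^{-J_i(x)z^2/2}.$$

The remaining lemmas serve Theorem 3.

**Lemma 4** (Weighted maximum). *For positive weights $w$ summing to one, let $Y^w=\max_i\xi_i^+/\sqrt{w_i}$.*

*(a) Some $w$ satisfies $P(Y^w>4\Gamma\sqrt s)\le e^{-s}$ for all $s\ge1$.*

*(b) Every $w$ satisfies $P(Y^w\ge c_1\Gamma)\ge1/30$, where $c_1>0$ is universal.*

Put $\varepsilon=\Gamma/\sqrt T$ and $f(v)=v^{-2}\log(e+v^2)$. Call round $t$ a *$y$-overestimate* if $\theta'_{I_t}>\theta_{I_t}+y$.

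**Lemma 5** (Overestimates). *Under the Gaussian rule, for $0<y\le2+2\sqrt\beta$, the expected number of $y$-overestimates is at most $CTf(y/\varepsilon)$. For each item $i$, the number of those with $I_t\ne i$ is at most a random variable $M_i(y)$ that depends only on the seeds and the other streams, and $\mathbb EM_i(y)\le CTf(y/\varepsilon)$. Here $C$ depends only on $\alpha,\beta$.*

Fix $a>1$. For $k\ge0$, let $B_k=\{n\in\mathbb N:a^k\le n<a^{k+1}\}$, ignoring empty blocks, and set
$$\sigma_{i,k}=b_i\sqrt{\beta/a^{k+1}},\qquad Z_{i,k}=\max_{n\in B_k}\sqrt{n/\beta}\,(m_i-\hat m_{i,n})^+.$$
Let $L_{i,k}$ count the rounds that begin with $n_i\in B_k$. For $i\in\mathbf S^*$, let $\nu_i$ be the product of $1-h_j$ over the items $j$ that precede $i$ in $\mathbf S^*$. Then $P(I_t^*=i)=\nu_ih_i$.

**Lemma 6** (Time in a block). *Under the Gaussian rule, if $i\in\mathbf S^*$ and $\nu_ih_i>0$, then*
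$$\nu_i\Psi(Z_{i,k}+1)\,\mathbb E[L_{i,k}\mid\mathcal F]\le\frac{4\beta}{h_i\sigma_{i,k}^2}+\mathbb E[M_i(\sigma_{i,k})\mid\mathcal F].$$

## 6 Comparison of Correlation Structures

**When the Beta rule keeps the exponent $1/2$.** The polar of the cone $\{\omega:\langle v_j,\omega\rangle\le0\ \forall j\ne i\}$ is the cone generated by $\{v_j\}_{j\ne i}$. By the Moreau decomposition, $1/J_i(0)$ is the squared distance from $v_i$ to this polar cone. Hence
$$x_*=0\iff\min_{\lambda_j\ge0}\mathrm{Var}\Big(g_i-\sum_{j\ne i}\lambda_jg_j\Big)\ge\frac12\quad\text{for every }i.\tag{1}$$

**The range of $G$.** Some weight is always at most $1/N$, and uniform weights are feasible. Therefore
$$\sqrt{N/(2\pi)}\le G(\Sigma)\le\sqrt{2N\log(N+1)}.$$
Slepian's inequality, applied for each $w$, shows that $G$ is nonincreasing in the entries of $\Sigma$.

**Equal correlations.** Let all off-diagonal entries equal $\rho\in[0,1]$. The objective defining $G$ is convex and symmetric in $w$, so uniform weights are optimal. This gives
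$$G(\Sigma)\asymp\sqrt{N\big(1+(1-\rho)\log N\big)}.$$

For $\rho<1$, symmetry lets us replace the constraints on $j\ne i$ in $J_i$ by their average. The average of these $v_j$ is $\rho v_i$ plus an orthogonal vector of squared length $D=(1-\rho)(\rho+\frac1{N-1})$. Thus $J_i(x)=1+((\rho-x)^+)^2/D$.

It follows that $x_*=0$ when $\rho^2\le D$. Otherwise $x_*$ is the root in $(0,\rho)$ of $(\rho-x)^2=D(1+x^2)$. The critical correlation is $1/\sqrt2$ for $N=2$ and tends to $1/2$ as $N\to\infty$. For $\rho=1$ we have $J_i(x)=\infty$ for all $x<1$, so $x_*=1$.

With $R=1$ and large $T$, the two endpoints are:

| Seeds | Beta rule (fixed $N$) | Gaussian rule ($\beta>1/8$) |
|---|---|---|
| Independent | $T^{1/2+o(1)}$ | $\Theta(\sqrt{NT\log N})$ |
| Shared | $T^{2/3+o(1)}$ | $\Theta(\sqrt{NT})$ |

**No matrix suits both rules.** If $x_*=0$, then (1) forces $\Sigma_{ij}\le1/\sqrt2$ for all $i\ne j$. Monotonicity and the formula for equal correlations then give $G(\Sigma)\asymp\sqrt{N\log N}$, which is the largest possible order.

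## 7 Conclusion

The dependence between posterior samples changes the order of the worst-case regret. With exact Beta posteriors it sets the exponent of $T$, which can be any number in $[1/2,2/3]$. With Gaussian approximations it sets the dependence on $N$, and increasing $R$ never improves the order.

Several questions remain. Theorem 2 treats $N$ as fixed. Its hard instances have $q=0$, so the exponent for a fixed $q>0$ may be smaller. We have not settled the case $\beta=1/8$, or proved matching upper bounds for algorithms that sample $q$ separately.

## Appendix A: Proofs of Lemmas

We use the following known facts. In (F1) and (F3), $\hat m_n$ is the running mean of independent Bernoulli$(m)$ variables.

- **(F1)** Hoeffding's maximal inequality: $P(\exists n\le M:\ n(\hat m_n-m)\ge t)\le e^{-2t^2/M}$ for $t>0$, and likewise for $m-\hat m_n$.
- **(F2)** From Zubkov and Serov (2013): $P(\mathrm{Bin}(n,m)\le s)\ge\Psi\big(\sqrt{2n\,\mathrm{kl}^+(s/n,m)}\big)$ for $m\in(0,1)$ and integers $0\le s\le n$.
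- **(F3)** Garivier and Cappé (2011, Theorem 10): $P\big(\max_{n\le T}n\,\mathrm{kl}^+(\hat m_n,m)>L\big)\le e\lceil L\log T\rceil e^{-L}$ for $L\ge1$ and $T\ge2$.
- **(F4)** A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. It exceeds its mean by $t>0$ with probability at most $e^{-t^2/(2K^2)}$ (Boucheron et al. 2013).
- **(F5)** For $z\ge0$, we have $e^{-z^2/2}/(3(1+z))\le\Psi(z)\le e^{-z^2/2}$.

**Proof of Lemma 1.** Draw in advance the response that user $t$ would give to each item. Let $A_t$ consist of $0$ and the items at which she would not continue. Given $A_t$ and the past, a stop at $i$ is a purchase with probability $m_i$, so its outcome may be read from a stream. Its expected payoff is $r_im_i-c(1-m_i)=\theta_i$. The claim about $I_t^*$ follows from the ordering of $\mathbf S^*$. ∎

**Proof of Lemma 2.** We have $P(B>m)=P(\mathrm{Bin}(n+1,m)\le s)$. This is at most $P(\mathrm{Bin}(n,m)\le s)$, so (F1) gives the first bound in (a). The second follows by considering $1-B$. Part (b) is (F2).

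For (c), the product rule for Beta variables shows that $B$ has the law of $B_1B_2$, with independent $B_1\sim\mathrm{Beta}(s+1,n-s)$ and $B_2\sim\mathrm{Beta}(n+1,1)$. Here $B_1=1$ if $s=n$. If $B_1\ge m$ and $B_2>1-\delta$, then $B_1B_2>m-\delta$.

Now $P(B_1\ge m)=P(\mathrm{Bin}(n,m)\le s)$, to which (F2) applies. The cases $n=0$ and $m\in\{0,1\}$ are immediate. Finally,
$$P(B_2>1-\delta)=1-(1-\delta)^{n+1}\ge\tfrac12\min\{1,(n+1)\delta\}.\qquad∎$$

**Proof of Lemma 3.** For the first bound, assume $J_i(x)<\infty$ and let $\omega$ attain it. The event holds if $\eta^{(1)}$ is within distance $1$ of $(z+2)\omega$ and the other $\eta^{(k)}$ lie in the unit ball. By symmetry and Jensen's inequality, translating the unit ball by a vector $v$ multiplies its Gaussian measure by at least $e^{-\|v\|^2/2}$. The bound follows.

On the second event, some $\eta^{(k)}/z$ is feasible for $J_i(x)$. The feasible set is closed and convex. If it is nonempty, it lies in a half-space at distance $\sqrt{J_i(x)}$ from the origin. Apply (F5) and a union bound over $k$. ∎

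**Proof of Lemma 4.** (a) Take weights whose objective value is at most $2G(\Sigma)$, and average them with the uniform weights to obtain $w$. The function $\eta\mapsto\max_i\langle v_i,\eta\rangle^+/\sqrt{w_i}$ is $\sqrt{2N}$-Lipschitz and has mean at most $3G(\Sigma)$. By (F4) and a union bound,
$$P\Big(Y^w>3G(\Sigma)+2\sqrt{N\log R}+2\sqrt{Ns}\Big)\le e^{-s}.$$
For $s\ge1$ this threshold is at most $4\Gamma\sqrt s$.

(b) Let $K=\max_iw_i^{-1/2}\ge\sqrt N$. Then $\mathbb EY^w\ge G(\Sigma)$ and $\mathbb EY^w\ge K\,\mathbb E\xi_1^+$. Since $\mathbb E\xi_1^+\asymp\sqrt{\log(eR)}$, we get $\mathbb EY^w\ge2c_1\Gamma$ for a universal $c_1>0$.

The variable $Y^w$ is $K$-Lipschitz in $(\eta^{(1)},\dots,\eta^{(R)})$, and $\mathbb EY^w\ge K/\sqrt{2\pi}$. By (F4), $\mathbb E(Y^w)^2\le(1+2\pi)(\mathbb EY^w)^2$. The Paley–Zygmund inequality gives
$$P\big(Y^w\ge\tfrac12\mathbb EY^w\big)\ge\frac1{4(1+2\pi)}>\frac1{30}.\qquad∎$$

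**Proof of Lemma 5.** Take $w$ from Lemma 4(a) and $s=\log(e+Ty^2/\Gamma^2)$. Consider a $y$-overestimate with $I_t=j$ and current count $n$. Then $j\ne0$, and $m_j'>m_j+y/2$ because $b_j\le2$. So at least one of the following holds:
$$n=0,\qquad \hat m_{j,n}>m_j+y/4,\qquad \kappa\xi_j/\sqrt n>y/4.$$
In the last case, either $Y_t^w>4\Gamma\sqrt s$ or $n<256\kappa^2\Gamma^2sw_j/y^2$.

Each pair $(j,n)$ occurs at most once. The number of $y$-overestimates is therefore at most
$$N+\frac{256\kappa^2\Gamma^2s}{y^2}+\#\{t\le T:Y_t^w>4\Gamma\sqrt s\}+\sum_j\#\{n\ge1:\hat m_{j,n}>m_j+y/4\}.$$
Define $M_i(y)$ by omitting $j=i$ from the last sum.

The third term has mean at most $Te^{-s}\le\Gamma^2/y^2$. By (F1), the fourth has mean at most $8N/y^2$. Since $N\le\Gamma^2$ and $y$ is bounded, the total mean is at most $C\Gamma^2s/y^2=CTf(y/\varepsilon)$. ∎

**Proof of Lemma 6.** Consider a round with $n_i\in B_k$. Given $\mathcal F_t$, with probability at least $\nu_i\Psi(Z_{i,k}+1)$ we have both that $\xi_i\ge Z_{i,k}+1$ and that $A_t$ contains no item preceding $i$ in $\mathbf S^*$.

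On this event $\theta_i'>\theta_i+\sigma_{i,k}>0$, so $i$ is listed. Either the user views $i$, or she stops at an earlier listed item $j$. In the second case $\theta_j\le\theta_i$ and $\theta_j'\ge\theta_i'$, so the round is a $\sigma_{i,k}$-overestimate with $I_t\ne i$.

Whether $i$ is viewed does not depend on whether $i\in A_t$. Hence
$$P(i\text{ is viewed}\mid\mathcal F_t)=P(I_t=i\mid\mathcal F_t)/h_i.$$
At most $|B_k|\le a^{k+1}\le4\beta/\sigma_{i,k}^2$ of these rounds stop at $i$. Sum over $t$, take expectations given $\mathcal F$, and apply Lemma 5. ∎

## Appendix B: Proofs of Theorems

### Proof of Theorem 2

#### Upper bound

Put $x=x_*$ and $\gamma=2+x^2$, and take $T$ large. We write $\lesssim$ for an inequality up to a factor $\exp(C\sqrt{\log T})$, where $C$ depends only on $N,\Sigma,R$. This factor absorbs powers of $\log T$.

**Typical streams.** Let
$$\Lambda=\max_j\max_{n\le T}n\,\mathrm{kl}^+(\hat m_{j,n},m_j),\qquad W=\Psi(\sqrt{2\Lambda}).$$
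Let $\mathcal G\in\mathcal F$ be the event that $\Lambda\le2\log T$ and that $|\hat m_{j,n}-m_j|\le\sqrt{(\log T)/n}$ for all $j$ and $1\le n\le T$.

By (F1) and (F3), $TP(\mathcal G^c)\lesssim1$, so $\mathcal G^c$ contributes $\lesssim1$ to the regret. Integrating (F3) gives $\mathbb E[e^\Lambda\mathbf 1_{\mathcal G}]=O(N\log^3T)$. By (F5),
$$\mathbb E[\mathbf 1_{\mathcal G}/W]\lesssim1.\tag{2}$$

**Reduction to one threshold.** Take two consecutive distinct values among $\theta_0,\dots,\theta_N$, with difference $2y$ and midpoint $\tau$. Note that $y\le1$. Call an index *good* if its score exceeds $\tau$, and *bad* otherwise. A *mistake* is a round in which $A_t$ contains a good index but $I_t$ is bad.

The quantity $\theta_{I_t^*}-\theta_{I_t}$ is the sum of $2y\,\mathbf 1\{\text{mistake}\}$ over at most $N$ such pairs of values. It therefore suffices to show
$$\mathbb E[\mathbf 1_{\mathcal G}\cdot\#\text{mistakes}]\lesssim T^{1-1/\gamma}/y.\tag{3}$$
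This is trivial for $y\le T^{-1/\gamma}$. Assume $y>T^{-1/\gamma}$ and work on $\mathcal G$.

Every mistake belongs to one of two kinds of rounds:

- *Type I:* $I_t$ is bad and $\theta'_{I_t}>\tau$.
- *Type II:* $A_t$ contains a good index and $\theta'_{I_t}\le\tau$.

Let $\pi_{j,n}$ be the posterior probability, after $n$ entries of stream $j$, that the score of $j$ exceeds $\tau$. Note that $|\theta_j-\tau|/b_j\ge y/2$. For $n\ge n_0:=\lceil16y^{-2}\log T\rceil$, Lemma 2(a) gives
$$\pi_{j,n}\le T^{-2}\ \ (j\text{ bad}),\qquad 1-\pi_{j,n}\le T^{-2}\ \ (j\text{ good}).\tag{4}$$
For good items and all $0\le n\le T$, Lemma 2(c) gives
$$\pi_{j,n}\ge\tfrac14W\min\{1,(n+1)y\}\ge\tfrac14Wy.\tag{5}$$

**Type I rounds.** By (4), their expected number given $\mathcal F$ is at most
$$Nn_0+NR/T\lesssim y^{-2}\le T^{1-1/\gamma}/y,\tag{6}$$
where the last step uses $\gamma\ge2$.

**Type II rounds.** These require $\tau>0$, so index $0$ is bad. Condition on $\mathcal F_t$ and on a set $A_t$ that contains a good item. Write $\pi_j$ for the current value $\pi_{j,n_j}$. Let $i$ be a good item in $A_t$ with the largest $\pi_j$, and put $\pi=\pi_i$.

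Let $P_{\rm I}$, $P_{\rm II}$ and $P_{\rm good}$ be the conditional probabilities of the two types and of the event that $I_t$ is good. A Type II round has $\theta_i'\le\tau$, so $P_{\rm II}\le1-\pi$.

Set $z=\max\{0,\Psi^{-1}(\pi)\}$ and $\psi=\Psi(x(z+2)+1)$. Then $e^{-z^2/2}\ge\pi$, and $z=O(\sqrt{\log T})$ by (5). Hence (F5) gives $\psi\gtrsim\pi^{x^2}$. Recall that $\theta_j'>\tau$ exactly when $\Psi(\xi_j)<\pi_j$. There are two cases.

- Some bad item $j\in A_t$ has $\pi_j>\psi$. Then $\theta'_{I_t}>\tau$ with probability at least $\psi$, so $P_{\rm I}+P_{\rm good}\gtrsim\pi^{x^2}$.
- Every bad item in $A_t$ has $\pi_j\le\psi$. On the first event of Lemma 3, $\theta_i'>\tau$ and no bad index in $A_t$ has a sample above $\tau$. Since $J_i(x)\le\gamma$, we get $P_{\rm good}\gtrsim\pi^\gamma$.

In both cases $1\lesssim\pi^{-x^2}P_{\rm I}+\pi^{-\gamma}P_{\rm good}$. Multiplying by $1-\pi$ and using (5),
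$$P_{\rm II}\lesssim(Wy)^{-x^2}P_{\rm I}+(1-\pi)\pi^{-\gamma}P_{\rm good}.$$

If $I_t=j$ is good, then $\pi_j\le\pi$, so $(1-\pi)\pi^{-\gamma}\le(1-\pi_j)\pi_j^{-\gamma}$. For each pair $(j,n)$, at most one round stops at $j$ with $n_j=n$. Summing over $t$ and using (6),
$$\mathbb E[\#\text{Type II}\mid\mathcal F]\lesssim(Wy)^{-x^2}y^{-2}+\sum_{j\text{ good}}\sum_{n=0}^T(1-\pi_{j,n})\pi_{j,n}^{-\gamma}.$$
By (4) and (5), each inner sum is at most
$$(4/W)^\gamma\sum_{n<n_0}\big(1+((n+1)y)^{-\gamma}\big)+O(1)\lesssim(Wy)^{-\gamma}.$$
The first term is also at most $(Wy)^{-\gamma}$, and there are only $T$ rounds. Therefore
$$\mathbb E[\#\text{Type II}\mid\mathcal F]\lesssim\min\{T,(Wy)^{-\gamma}\}\le\frac{T^{1-1/\gamma}}{Wy}.$$
Together with (2) and (6), this proves (3). Thus $Reg^B(T)\lesssim T^{1-1/\gamma}$.

#### Lower bound

If $x_*=0$, take $q=c=0$ and $r_i=1$. This is a Bernoulli bandit, and the lower bound of Auer et al. (2002) applies.

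Otherwise fix $0<x_1<x_2<x<x_*$ and an item $i$ with $J_i(x)>2+x^2$. Put
$$\Delta=T^{-1/(2+x_1^2)},\qquad \ell=\log(1/\Delta),\qquad d=\Delta\ell,\qquad z=\Psi^{-1}(2\Delta).$$
Then $z^2=(2+o(1))\ell$.

**The instance.** Take $q=0$, $c=1$, $r_i=\Delta$ and $u_i=1$. Every other item $j$ is a *decoy*, with $r_j=1$ and $u_j=1/2-d$. A session stops at the first listed item, and a round that does not stop at $i$ has regret at least $\Delta$. We use three properties of the rule.

- **(P1)** While $n_i=0$, item $i$ is listed only if $\xi_i>z$.
- **(P2)** A decoy with $m_j'>\bar m:=(1+\Delta)/2$ is listed and outranks $i$, since $\theta_i'\le\Delta$.
- **(P3)** A decoy is listed only if $m_j'>1/2-\Delta$.

Condition on the streams. Assume that $|\hat m_{j,n}-u_j|\le\ell^{1/4}/\sqrt n$ for all decoys and all $1\le n\le T$. By (F1) on dyadic blocks, this fails with probability $O(\ell e^{-\sqrt\ell})=o(1)$. Define
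$$n^-=\lceil x_2^2\ell/(2d^2)\rceil,\qquad n^+=n^-+\lceil d^{-2}\rceil.$$

**Step 1: a decoy with count $n\le n^+$ outranks $i$ whenever $\xi_j>xz$.** By (P2), it suffices to show that its posterior puts mass at least $\Psi(xz)$ above $\bar m$. This is clear for $n=0$.

For $n\ge1$, put $\tilde m=n\hat m_{j,n}/(n+1)$. Then
$$\bar m-\tilde m\le d+\Delta+2\ell^{1/4}/\sqrt n.$$
By Lemma 2(b), the mass is at least $\Psi(\zeta)$, where $\zeta^2=2(n+1)\,\mathrm{kl}^+(\tilde m,\bar m)$. We may assume $\tilde m<\bar m$.

For $n\le d^{-2}$, the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ gives $\zeta^2=O(\sqrt\ell)$. For $d^{-2}<n\le n^+$, both $\tilde m$ and $\bar m$ tend to $1/2$ uniformly in $n$. Thus $\mathrm{kl}(\tilde m,\bar m)=(2+o(1))(\bar m-\tilde m)^2$, and
$$\zeta^2\le(4+o(1))\big((d+\Delta)\sqrt{n^+}+2\ell^{1/4}\big)^2=(2x_2^2+o(1))\ell.$$
In both ranges $\zeta<xz$ for large $T$.

**Step 2: with probability $1-o(1)$, no decoy count exceeds $n^+$.** By (P3) and Lemma 2(a), a decoy with count $n\in[n^-,n^+]$ is listed with probability at most
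$$R\exp\Big(-2\big((d-\Delta)\sqrt n-\ell^{1/4}\big)^2\Big)\le\Delta^{x_2^2-o(1)}.$$
Its expected number of stops at such counts is therefore at most
$$T\Delta^{x_2^2-o(1)}=\Delta^{-2+x_2^2-x_1^2-o(1)}=o(d^{-2}).$$
Exceeding $n^+$ takes at least $d^{-2}$ such stops, so Markov's inequality proves the claim.

**Step 3: item $i$ is never viewed.** Suppose no decoy count exceeds $n^+$. By (P1) and Step 1, the first stop at $i$ requires $\xi_i>z$ and $\xi_j\le xz$ for all $j\ne i$. By Lemma 3, the probability that some round has such seeds is at most
$$TRe^{-J_i(x)z^2/2}\le\Delta^{x^2-x_1^2-o(1)}=o(1).$$

Hence $Reg(T)\ge(1-o(1))\Delta T=(1-o(1))T^{1-1/(2+x_1^2)}$. Letting $x_1\uparrow x_*$ proves the lower bound.

#### Lower bound for the precursor with unknown $q$

Use the same instance. The precursor's sample of $u_j$ is our $m_j'$. After $n_a$ abandonments its posterior for $q$ is $\mathrm{Beta}(1,n_a+1)$, so its sample satisfies
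$$P(q'>v\mid\mathcal F_t)\le R(1-v)^{n_a+1}.\tag{7}$$
By Theorem 1, it lists the items according to the scores
$$\frac{b_jm_j'}{m_j'+(1-q')(1-m_j')}-c\ \in\ [\,b_jm_j'-c,\ r_j\,].$$
So (P2) still holds. Item $i$ is listed only if $(1-q')(1-m_i')<\Delta$, which gives (P1) when $q'\le1/2$. A decoy is listed only if $m_j'>(1-q')/2$, which gives (P3) when $q'\le\Delta$.

We need (P3) only when some decoy count is at least $n^-$. Then $n_a\ge n^-/2$, and (7) shows that $q'>\Delta$ has probability $o(1/T)$ per round.

For (P1), first consider the initial $t_0=\lceil\Delta^{-1/3}\rceil$ rounds. While $n_i=0$, listing $i$ requires $1-q'<\sqrt\Delta$ or $1-m_i'<\sqrt\Delta$. This has probability at most $2R\sqrt\Delta$ per round. So with probability $1-o(1)$, item $i$ is not listed in these rounds.

All counts in these rounds are at most $d^{-2}$. By the estimate in Step 1, each of them stops at a decoy with conditional probability at least $e^{-O(\sqrt\ell)}$. Comparison with a binomial variable shows that, with probability $1-o(1)$, at least $\Delta^{-1/4}$ of them do so. The assumption on the streams then gives $n_a\ge\Delta^{-1/4}/(3N)$. By (7), $q'>1/2$ has probability $o(1/T)$ in every later round.

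Steps 1–3 therefore apply outside an event of probability $o(1)$. ∎

### Proof of Theorem 3

#### Part (a), upper bound

Constants here depend only on $\alpha,\beta$. Since $Reg(T)\le2T$, we may assume $\varepsilon\le1$. Because $\theta'_{I_t}\ge\theta'_{I_t^*}$, Lemma 1 gives $Reg(T)\le Reg_1+Reg_2$, where
$$Reg_1=\mathbb E\sum_t(\theta_{I_t^*}-\theta'_{I_t^*})^+,\qquad Reg_2=\mathbb E\sum_t\min\{2,(\theta'_{I_t}-\theta_{I_t})^+\}.$$

**Bounding $Reg_2$.** By Lemma 5,
$$Reg_2\le T\varepsilon+CT\int_\varepsilon^2f(y/\varepsilon)\,dy\le CT\varepsilon.$$

**Bounding $Reg_1$.** Since $\beta>1/8$, we can choose $\lambda\in(1/2,1)$ and $a>1$ with $\lambda<4\beta/a$. By (F1), $P(Z_{i,k}>z)\le e^{-2\beta z^2/a}$. With (F5), this gives
$$\mathbb E\big[(Z_{i,k}+1)\Psi(Z_{i,k}+1)^{-\lambda}\big]\le C.\tag{8}$$

Only items $i\in\mathbf S^*$ with $\nu_ih_i>0$ contribute to $Reg_1$, and only when $n_i\ge1$. Let $V_{i,k}$ be the contribution of the rounds with $I_t^*=i$ and $n_i\in B_k$. When $n_i\in B_k$, the bound $\mathbb E\xi_i^-\le1$ gives
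$$\mathbb E[(\theta_i-\theta_i')^+\mid\mathcal F_t]\le C\sigma_{i,k}(Z_{i,k}+1).$$
Since $A_t$ is independent of the seeds and of $\mathcal F_t$,
$$V_{i,k}\le C\nu_ih_i\sigma_{i,k}\,\mathbb E[(Z_{i,k}+1)L_{i,k}].$$

For the blocks with $\sigma_{i,k}<\varepsilon$, use $L_{i,k}\le T$. The $\sigma_{i,k}$ are geometric in $k$ and $\sum_i\nu_ih_i\le1$, so these blocks contribute at most $CT\varepsilon$.

For the other blocks, let $H$ be the right-hand side of Lemma 6. It is independent of $Z_{i,k}$. By Lemma 5 and $\Gamma^2\ge N$,
$$\mathbb EH\le CTf(\sigma_{i,k}/\varepsilon)\Big(1+\frac1{Nh_i}\Big).$$
Combining Lemma 6 with $L_{i,k}\le T$ gives
$$\mathbb E[L_{i,k}\mid\mathcal F]\le T^{1-\lambda}\Big(\frac{H}{\nu_i\Psi(Z_{i,k}+1)}\Big)^\lambda.$$
Independence, (8) and Jensen's inequality now yield
$$V_{i,k}\le CT\,\sigma_{i,k}f(\sigma_{i,k}/\varepsilon)^\lambda\Big[h_i\nu_i^{1-\lambda}+N^{-\lambda}(\nu_ih_i)^{1-\lambda}\Big].$$

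Because $\lambda>1/2$, the sum of $\sigma_{i,k}f(\sigma_{i,k}/\varepsilon)^\lambda$ over these $k$ is at most $C\varepsilon$. The intervals $(\nu_i(1-h_i),\nu_i]$ are disjoint, so
$$\sum_ih_i\nu_i^{1-\lambda}\le\int_0^1v^{-\lambda}\,dv=\frac1{1-\lambda}.$$
Concavity gives $\sum_i(\nu_ih_i)^{1-\lambda}\le N^\lambda$. Hence $Reg_1\le CT\varepsilon$, and $Reg(T)\le C\Gamma\sqrt T$.

#### Part (a), lower bound

Like Agrawal and Goyal (2017), we use deterministic outcomes. Take $q=0$, $u_i=0$ and $r_i=1$ for all $i$, and
$$c=\min\{1,c_1\Gamma\sqrt{\beta/T}\}.$$
The empty list is optimal, and every nonempty list costs $c$.

If some $n_i=0$, the list is nonempty. Otherwise it is nonempty whenever $\max_i\xi_i\sqrt{\beta/n_i}\ge c$. Put $w_i=n_i/\sum_jn_j$, so that $n_i\le w_iT$. The condition then holds whenever $Y^w\ge c_1\Gamma$, which by Lemma 4(b) has conditional probability at least $1/30$. Thus $Reg(T)\ge cT/30$.

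#### Part (b)

Fix a small $\delta>0$. Take $q=0$, $c=1$, all revenues equal to $1$, $u_1=1/2+\delta^2$, and $u_j=0$ for $j>1$. Put $n=\lceil2\beta\delta^{-2}\log(2RT)\rceil$.

Suppose that $\hat m_{1,n}\le1/2-\delta$. At count $n$, item $1$ is then listed only if $\xi_1>\sqrt{2\log(2RT)}$. With probability at least $1/2$, independently of the streams, no round has such a seed. In that case at most $n$ sessions stop at item $1$, and every other round costs at least $2\delta^2$. By Cramér's theorem,
$$Reg(T)\ge\delta^2(T-n)\,P(\hat m_{1,n}\le1/2-\delta)=T^{\,1-2\beta\delta^{-2}\mathrm{kl}(1/2-\delta,\,1/2+\delta^2)-o(1)}.$$
As $\delta\to0$, we have $\delta^{-2}\mathrm{kl}(1/2-\delta,1/2+\delta^2)\to2$. The exponent therefore tends to $1-4\beta$. ∎
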